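\documentclass[10pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{\Large Meeting of Spectral and Density Cluster Hierarchies:\\ a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Hashemian's population meeting theorem. It asserts that, under a metastability condition, single linkage on diffusion distance reproduces the cluster tree of a density $f$ up to an increasing change of heights. The theorem is \emph{false as stated}: its conclusion forces $f$ to be constant, and its hypotheses do not. We give a short proof of a corrected theorem, in which the kernel is regular and the threshold graph at level $\lambda$ is built on $\{f\ge\lambda\}$. The original argument relies on both features, and we show that neither can be dropped. The corrected theorem holds at every level and needs no finiteness assumption. For continuous kernels its proof uses only a union bound and connectedness.
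\end{abstract}

\section{Introduction}

A density $f$ on a compact space $M$ gives rise to two hierarchies. The \emph{density cluster tree} $T_f$ consists of the connected components of the sets $L_\lambda=\{f\ge\lambda\}$. The \emph{diffusion hierarchy} $T_t^{\mathrm{diff}}$ is obtained by running single linkage on the diffusion distance $d_t$ of a random walk weighted by $f$. Write $m_f(x,y)$ and $m_t(x,y)$ for the heights at which $x$ and $y$ merge in these hierarchies.

The main theorem of \cite{Has26}, called there \emph{Population meeting under TMC}, assumes a Topological Meeting Condition (TMC) and finitely many critical merge levels. It asserts that, for a time $t$ common to the metastable windows and a strictly increasing function $g$,
\begin{equation}\label{eq:claim}
m_t(x,y)=g(m_f(x,y))\qquad\text{for all }x,y\in M,
\end{equation}
and that the two trees are therefore isomorphic.

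This statement cannot be proved at full strength, because it is false. Setting $y=x$ in \eqref{eq:claim} gives $g(f(x))=0$ for all $x$, so $f$ is constant. Yet TMC holds for some smooth nonconstant densities on the circle with a Gaussian kernel. Excluding the diagonal, allowing decreasing $g$, or asking only for isomorphic trees does not save the statement (Examples~\ref{ex:circle} and~\ref{ex:three}).

The argument in \cite{Has26} in fact addresses a different assertion. At each critical level $\lambda$ it thresholds $d_t$ on $L_\lambda$, although $m_t$ is defined by thresholding on all of $M$. It then treats the \emph{largest} height at which two points are connected as their merge height. Our main result, Theorem~\ref{thm:meeting}, is that \eqref{eq:claim} holds for this merge height when the kernel is regular. The proof is self-contained and uses no lemma of \cite{Has26}. We know of no earlier correction or alternative proof.

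The ingredients have a long history. Cluster trees and merge heights are studied in \cite{Har81,CD10,EBW15}, and diffusion distance comes from \cite{CL06}. Discarding low-density points before linking is the idea behind robust single linkage \cite{CD10}. Pelletier and Pudlo \cite{PP11} and Hofmeyr \cite{Hof20} use the same step to recover the components of a level set by spectral clustering. That plain single linkage detects only the components of the support is known from \cite{CM10}. The closest estimates to ours are the within-cluster and between-cluster bounds of Maggioni and Murphy \cite{MM19} for finite chains. These build on Meyer \cite{Mey89} and are extended to several time scales in \cite{MP22}. The condition TMC and the plan of comparing the hierarchies level by level are taken from \cite{Has26}.

Section~\ref{sec:prelims} sets up notation and Section~\ref{sec:tmc} states the hypotheses. Section~\ref{sec:population} contains the whole proof of the corrected theorem. Section~\ref{sec:limits} gives the counterexamples, shows that TMC forbids density components from merging, and determines what remains true for $m_t$. Section~\ref{sec:geometry} treats branching trees for the Gaussian kernel, without TMC.

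\section{Preliminaries and notation}\label{sec:prelims}

Let $(M,\rho)$ be a compact metric space with a Borel measure $\mu$. Let $f:M\to(0,\infty)$ be continuous, with $d\pi=f\,d\mu$ a probability measure.

\subsection{Density cluster tree and merge heights}

Let $\CC(\lambda)$ be the set of connected components of $L_\lambda=\{f\ge\lambda\}$, and put
\[
m_f(x,y)=\sup\{\lambda\ge0 \mid x,y\in C\text{ for some }C\in\CC(\lambda)\},
\]
with $\sup\emptyset=0$. Note that $L_0=M$ and $m_f(x,x)=f(x)$.

\subsection{Diffusion operator and diffusion distance}

Let $K\ge0$ be a symmetric measurable kernel. Assume that $q(x)=\int K(x,z)\,d\pi(z)$ is positive and finite, and that $Z=\int q\,d\pi$ is finite. The walk $P(x,dz)=K(x,z)\,d\pi(z)/q(x)$ is reversible for the probability measure $d\pi_q=q\,d\pi/Z$. Norms and unmarked integrals refer to $\pi_q$. The density $r_{t,x}$ of the walk after $t\ge1$ steps from $x$ satisfies
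\begin{equation}\label{eq:density}
r_{1,x}(z)=\frac{Z\,K(x,z)}{q(x)q(z)},
\qquad
r_{t+1,x}=Pr_{t,x}=\int r_{t,x}(z)\,r_{1,z}\,d\pi_q(z).
\end{equation}
The diffusion distance is $d_t(x,y)=\|r_{t,x}-r_{t,y}\|_2$. It is nonincreasing in $t$, since $P$ is a contraction of $L^2(\pi_q)$.

\subsection{Diffusion hierarchies}

Let $G_t(\lambda,\tau)$ be the graph with vertex set $L_\lambda$ in which $u$ and $v$ are adjacent when $d_t(u,v)\le\tau$. The single-linkage merge height in \eqref{eq:claim} is
\[
m_t(x,y)=\inf\{\tau\ge0\mid x\text{ and }y\text{ are connected in }G_t(0,\tau)\}.
\]
The next definition describes the object used in the proof in \cite{Has26}.

\begin{definition}[Level-restricted diffusion hierarchy]\label{def:restricted}
Let $g:[0,\infty)\to[0,\infty)$ be strictly increasing. The clusters of $T_t^g$ at height $g(\lambda)$ are the components of $G_t(\lambda,g(\lambda))$. Its merge height is
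\[
m_t^g(x,y)=\sup\{g(\lambda)\mid x\text{ and }y\text{ are connected in }G_t(\lambda,g(\lambda))\},
\]
with $\sup\emptyset=g(0)$.
\end{definition}

\section{Metastability interface}\label{sec:tmc}

A \emph{dominating chain} on a set $C$ with $\pi_q(C)>0$ is a Markov kernel $P_C$ on $C$ that is reversible for $\pi_C=\pi_q(\cdot\mid C)$ and satisfies $P_C(x,E)\ge P(x,E)$ for $x\in C$ and measurable $E\subset C$. It has \emph{gap} at least $\gamma$ if
\[
\langle h,(I-P_C)h\rangle_{\pi_C}\ge\gamma\operatorname{Var}_{\pi_C}(h)\qquad\text{for all }h\in L^2(\pi_C).
\]
It has \emph{two-sided gap} at least $\gamma$ if its norm on mean-zero functions is at most $1-\gamma$.

In \cite{Has26}, the gap $\gamma_{\mathrm{in}}$ and the leakage $\alpha_{\mathrm{out}}$ must satisfy $t\gamma_{\mathrm{in}}\gg1$ and $t\alpha_{\mathrm{out}}\ll1$. We write these requirements as $t\gamma_{\mathrm{in}}\ge A$ and $t\alpha_{\mathrm{out}}\le a$, for fixed constants
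\[
A\ge1,\qquad 0<a<\tfrac14 .
\]
Our counterexamples exist for every such choice, so they do not depend on how $\gg$ and $\ll$ are read.

\begin{definition}[Topological Meeting Condition \cite{Has26}]
A level $\lambda$ is \emph{metastable at time $t$} if every $C\in\CC(\lambda)$ satisfies the first two conditions below. TMC is the third condition.
\begin{enumerate}[label=(TMC\arabic*), leftmargin=*, align=left]
\item $C$ carries a dominating chain with gap at least $A/t$.
\item $P(x,C^c)\le a/t$ for all $x\in C$.
\item Every $\lambda\ge0$ is metastable at all times in a nonempty integer window $[t_{\min}(\lambda),t_{\max}(\lambda)]$, where $t_{\min}$ is nonincreasing and $t_{\max}$ is nondecreasing.
\end{enumerate}
\end{definition}

By a union bound, (TMC2) implies that
\begin{equation}\label{eq:stay}
\text{a walk started in $C$ stays in $C$ for $t$ steps with probability at least $1-a$.}
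\end{equation}

We also need one of the following two regularity conditions.
\begin{enumerate}[label=(R\arabic*), leftmargin=*, align=left]
\item $K$ is continuous.
\item $B=\sup_x\|r_{1,x}\|_2$ is finite, the gaps in (TMC1) are two-sided, and $4Ba+2B^2e^{2-A}\le\frac12$.
\end{enumerate}
Condition (R1) covers the Gaussian kernel, which is the concrete diffusion kernel of \cite{Has26}. Condition (R2) allows discontinuous kernels. The contraction lemma of \cite{Has26} invokes a bounded one-step density and a two-sided gap in its proof, and the inequality in (R2) specifies how strong $\gg$ and $\ll$ should then be.

\section{Population meeting}\label{sec:population}

We show that the threshold graph connects each density component and has no edge between two of them. The same range of thresholds will work at all levels.

\subsection{Within and between bounds}

To connect a component, single linkage needs only a chain of short steps between any two of its points. For a continuous kernel, connectedness supplies such chains. Mixing is needed only for discontinuous kernels, and a reader interested in (R1) can skip part (b).

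\begin{lemma}[Within-component connectivity]\label{lem:within}
Let $C\in\CC(\lambda)$ and $t\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Under (R1), $d_t$ is continuous, and $C$ lies in one component of $G_t(\lambda,\tau)$ for every $\tau>0$.
\item If $\lambda$ is metastable at time $t$ and (R2) holds, then $d_t\le\frac12$ on $C\times C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:density}, $r_{1,x}(z)$ is continuous on the compact space $M\times M$. Hence $d_1$ is continuous, and so is the pseudometric $d_t\le d_1$. The components of $G_t(\lambda,\tau)$ are therefore open in $L_\lambda$. They partition $L_\lambda$, so the connected set $C$ lies in one of them.

(b) Since $B\ge1$ and $1-A/t\ge0$, we have $t\ge A>2$ and $(1-A/t)^{t-2}\le e^{2-A}$. Fix $x\in C$ and put
\[
u=\one_C\,r_{1,x},\qquad c=\textstyle\int u,\qquad v=P_C^{t-2}u,\qquad \phi=\one_C/\pi_q(C),
\]
with $v$ extended by zero outside $C$. Let $k=(\one_CP)^{t-2}u$ be the density at time $t-1$ of the walk killed on leaving $C$. Then $k\le r_{t-1,x}$, domination gives $k\le v$, and \eqref{eq:stay} gives $\int k\ge1-a$. The two-sided gap gives $\|v-c\phi\|_1\le\|v-c\phi\|_2\le Be^{2-A}$. Passing from $r_{t-1,x}$ to $\phi$ through $k$, $v$ and $c\phi$, we obtain
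\[
\|r_{t-1,x}-\phi\|_1\le\big(1-\textstyle\int k\big)+\big(c-\int k\big)+Be^{2-A}+(1-c)\le2a+Be^{2-A}.
\]
For $x,y\in C$, Minkowski's inequality in \eqref{eq:density} now yields
\[
d_t(x,y)\le B\,\|r_{t-1,x}-r_{t-1,y}\|_1\le4Ba+2B^2e^{2-A}\le\tfrac12.\qedhere
\]
\end{proof}

For separation, the two components themselves serve as test sets.

\begin{lemma}[Between-component separation]\label{lem:between}
Let $C\ne C'$ in $\CC(\lambda)$ satisfy (TMC2) at time $t$. Then $d_t(x,y)\ge2-4a>1$ for all $x\in C$ and $y\in C'$.
\end{lemma}

\begin{proof}
Put $h=r_{t,x}-r_{t,y}$. By \eqref{eq:stay}, $\int_Ch\ge1-2a$ and $\int_{C'}h\le-(1-2a)$. Hence $\|h\|_2\ge\|h\|_1\ge2-4a$.
\end{proof}

This bound involves neither the level nor the masses of the components, so there are no thresholds to reconcile between levels.

\subsection{Meeting theorem}

\begin{theorem}[Population meeting, corrected]\label{thm:meeting}
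Assume TMC and either (R1) or (R2). Then $t=t_{\min}(0)$ lies in every window, and for all $\lambda\ge0$ and $\tau\in[\frac12,1]$ the components of $G_t(\lambda,\tau)$ are exactly the members of $\CC(\lambda)$. Consequently, for the strictly increasing function $g(\lambda)=(1+\lambda)/(2+\lambda)$,
\[
m_t^g(x,y)=g(m_f(x,y))\qquad\text{for all }x,y\in M,
\]
and $T_t^g$ and $T_f$ are isomorphic merge trees.
\end{theorem}

\begin{proof}
By (TMC3), $t_{\min}(\lambda)\le t_{\min}(0)\le t_{\max}(0)\le t_{\max}(\lambda)$, so every level is metastable at time $t$. In $G_t(\lambda,\tau)$, Lemma~\ref{lem:within} connects any two points of the same member of $\CC(\lambda)$, and Lemma~\ref{lem:between} excludes edges between different members. As $g$ takes values in $[\frac12,1]$, the clusters of $T_t^g$ at height $g(\lambda)$ are those of $T_f$ at height $\lambda$. The identity follows because $g$, being continuous and increasing, commutes with bounded suprema.
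\end{proof}

The content of the theorem is the equality of partitions at each level. Any continuous strictly increasing $g$ with values in $[\frac12,1]$ would serve equally well.

The argument in \cite{Has26} also assumes a two-sided bottleneck around each component, compares mass-dependent bounds at each critical level, and interpolates between finitely many thresholds. None of these steps is needed here. Under (R1), the dominating chains and their gaps are not used either. We also avoid the step $\|h\|_2\le\|h\|_1/\sqrt{\pi_q(C)}$ in the contraction lemma of \cite{Has26}. That step is invalid, and for $h$ supported on $C$ Cauchy--Schwarz gives the reverse inequality.

\section{Limits of meeting}\label{sec:limits}

Theorem~\ref{thm:meeting} replaces $m_t$ by $m_t^g$ and assumes regularity. We now show that neither change can be omitted.

\subsection{Counterexamples}

Fix $A$ and $a$. In each example, all windows consist of a single time $t$, and $B$ is bounded independently of $A$ and $a$. No two density components merge at a positive level, so the finiteness hypothesis of \cite{Has26} holds.

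\begin{example}[The height identity fails]\label{ex:circle}
Let $M=\R/\mathbb Z$ with Lebesgue measure, and let $K=\exp(-\rho^2/\sigma^2)$ for any $\sigma>0$. Put $\kappa=\min K>0$ and $t=\lceil2A/\kappa^3\rceil$. Choose $f$ smooth, positive, nonconstant, even, nonincreasing on $[0,\frac12]$, and equal to its maximum on an arc $H$ so long that $\pi(H^c)\le\kappa a/t$.

Both $q$ and $Z$ lie in $[\kappa,1]$, so $\kappa^2\le r_{1,x}\le\kappa^{-2}$. Each nonempty $L_\lambda$ is a connected set $C\supset H$, and
\[
P(x,C^c)\le\pi(H^c)/\kappa\le a/t,\qquad \pi_q(C)\ge\kappa\,\pi(H)\ge\kappa/2 .
\]
Let $P_C$ follow $P$ but stay in place whenever the proposed step leaves $C$. This is a dominating chain, and $P_C(x,\cdot)\ge\delta\pi_C$ with $\delta=\kappa^3/2$. As in Doeblin's argument, write $P_C(x,\cdot)=\delta\pi_C+(1-\delta)R(x,\cdot)$, where $R$ is a Markov kernel preserving $\pi_C$. Since $R$ is an $L^2(\pi_C)$ contraction, $P_C$ has two-sided gap at least $\delta\ge A/t$. Thus TMC and (R1) hold.

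Lemma~\ref{lem:within}(a) at level $0$ gives $m_t\equiv0$. However, $m_f(x,y)=\min\{f(x),f(y)\}$ is not constant on pairs $x\ne y$. So \eqref{eq:claim} fails for every injective $g$, even off the diagonal, and no other choice of time helps.
\end{example}

In this example, the uniform density with the kernel $f(x)K(x,y)f(y)$ produces the same $P$ and $\pi_q$. It also satisfies TMC, and its density merge height is constant. Hence, for general continuous kernels, TMC cannot make \emph{any} height function computed from the walk alone an injective transform of $m_f$. A correct statement must use further information, as Definition~\ref{def:restricted} does through $L_\lambda$.

\begin{example}[The tree isomorphism fails]\label{ex:three}
Let $M$ consist of disjoint closed intervals $I_1,I_2,I_3$ of lengths $\frac15,\frac25,\frac25$, with Lebesgue measure and $f\equiv1$. Put $t=\lceil A\rceil$, $\eps=a/t$, $\theta=(1-\eps)^t$, and
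\[
K=\eps+(1-\eps)K_0,\qquad K_0=\sum_{j}\frac{\one_{I_j\times I_j}}{|I_j|}.
\]
Then $q\equiv1$, and the leakage from each interval $C$ is at most $\eps$. The transition density $(1-\eps)K_0+\eps/|C|$ defines a dominating chain on $C$ with gap $1$. Thus TMC and (R1) hold.

For $x\in I_j$ we have $r_{t,x}=1-\theta+\theta\one_{I_j}/|I_j|$. So $d_t$ vanishes within each interval, equals $\theta\sqrt5$ between $I_2$ and $I_3$, and equals $\theta\sqrt{15/2}$ between $I_1$ and the others. Hence $T_t^{\mathrm{diff}}$ has the intermediate cluster $I_2\cup I_3$. In $T_f$ the three branches meet only at the formal root, so the trees are not isomorphic.
\end{example}

\begin{example}[Regularity cannot be dropped]
In Example~\ref{ex:three}, split $I_1$ into halves $J$ and $J'$. On $I_1\times I_1$, redefine $K_0$ to be $10$ for points in opposite halves and $0$ otherwise. Still $q\equiv1$, and the same formula gives dominating chains. On mean-zero functions their spectra lie in $\{0,-(1-\eps)\}$, so their gap is $1$ and TMC holds.

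Now $d_t$ equals $\theta\sqrt{20}$ between $J$ and $J'$, and $\theta\sqrt{25/2}$ between $I_1$ and $I_2\cup I_3$. It still equals $\theta\sqrt5$ between $I_2$ and $I_3$. Any threshold that connects $I_1$ therefore joins $I_2$ to $I_3$, and no threshold recovers $\CC(\lambda)$ for $\lambda\le1$.
\end{example}

\subsection{What TMC says about plain single linkage}

A walk cannot mix across a component while it is still trapped in a part of at most half the mass. The easy direction of Cheeger's inequality \cite{LS88} makes this quantitative, and we include the argument.

\begin{proposition}[A merge needs two time scales]\label{prop:nomerge}
Let levels $\lambda'<\lambda$ be metastable at times $t'$ and $t$ respectively. If some $D\in\CC(\lambda')$ contains two members of $\CC(\lambda)$, then $t'\ge At/(2a)>t$. In particular, under TMC each component of $M$ contains at most one component of each $L_\lambda$.
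\end{proposition}

\begin{proof}
One of the two members, say $C$, has $w=\pi_D(C)\in(0,\frac12]$. The gap of $P_D$, domination and (TMC2) give
\[
\frac{A}{t'}\,w(1-w)\le\langle\one_C,(I-P_D)\one_C\rangle_{\pi_D}\le\int_CP(x,C^c)\,d\pi_D(x)\le\frac{a}{t}\,w .
\]
This proves the first claim. Under TMC all levels are metastable at the same time $t_{\min}(0)$, and taking $\lambda'=0$ gives the second.
\end{proof}

So TMC admits only density trees made of disjoint unbranched paths. This gives a true replacement for \eqref{eq:claim} in terms of the original height $m_t$.

\begin{corollary}[Plain single linkage under TMC]\label{cor:plain}
Under the hypotheses of Theorem~\ref{thm:meeting}, with the same $t$, for all $x,y\in M$,
\[
m_f(x,y)=
\begin{cases}
\min\{f(x),f(y)\}&\text{if }m_t(x,y)\le1,\\
0&\text{otherwise.}
\end{cases}
\]
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:within} and~\ref{lem:between} at level $0$, we have $m_t(x,y)\le1$ exactly when $x$ and $y$ lie in one component $D$ of $M$. In that case, Proposition~\ref{prop:nomerge} shows that $D\cap L_\lambda$ is empty or connected, so $x$ and $y$ share a component of $L_\lambda$ whenever both lie in $L_\lambda$. Otherwise they never share a component.
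\end{proof}

\section{Geometry and branching trees}\label{sec:geometry}

Proposition~\ref{prop:nomerge} shows that TMC is very restrictive. For the Gaussian kernel we can drop it, because compactness can replace Lemma~\ref{lem:between}. The price is that we treat finitely many levels and the threshold is not explicit. The key fact is that $d_t$ separates points, in the spirit of the heat kernel embedding of \cite{BBG94}.

\begin{theorem}[Levelwise meeting without TMC]\label{thm:gauss}
Let $\mu$ have full support, let $K=\exp(-\rho^2/\sigma^2)$ with $\sigma>0$, and let $t\ge1$. Let $\Lambda$ be a finite set of levels with $\CC(\lambda)$ finite for each $\lambda\in\Lambda$. Then, for all sufficiently small $\tau>0$ and all $\lambda\in\Lambda$, the components of $G_t(\lambda,\tau)$ are exactly the members of $\CC(\lambda)$.
\end{theorem}

\begin{proof}
Suppose $d_t(x,y)=0$ and put $h=r_{1,x}-r_{1,y}$. Then $P^{t-1}h=0$, and self-adjointness gives $Ph=0$ in $L^2(\pi_q)$. The function $Ph(z)=\langle r_{1,z},h\rangle$ is continuous and $\pi_q$ has full support, so $Ph$ vanishes everywhere. Thus $\|h\|_2^2=Ph(x)-Ph(y)=0$, and $h\equiv0$ by continuity. Evaluating $h$ at $x$ and at $y$ gives
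\[
K(x,y)=\frac{q(y)}{q(x)}=\frac{q(x)}{q(y)} .
\]
Hence $K(x,y)=1$ and $x=y$.

So $d_t$ is a continuous metric. Distinct components of $L_\lambda$ are disjoint compact sets, and therefore lie at positive $d_t$-distance. Take $\tau$ below all of these finitely many distances and apply Lemma~\ref{lem:within}(a).
\end{proof}

If $T_f$ is a finite tree, one can choose $\Lambda$ to contain every level at which components appear or merge, together with one level between each consecutive pair. A single time and a single threshold then recover the whole branching pattern.

\section{Discussion}

Identity \eqref{eq:claim} fails for every nonconstant density, whatever is assumed about the walk. The same diagonal argument applies to the multiscale identity in \cite{Has26}. The finite-sample theorem there takes \eqref{eq:claim} as a hypothesis, so as written it covers only constant densities.

Theorem~\ref{thm:meeting}, Corollary~\ref{cor:plain} and Theorem~\ref{thm:gauss} all use $f$ to decide which points are present at a level, and use diffusion distance only to group those points. They do not remove the need for density estimation. Proposition~\ref{prop:nomerge} suggests that, for a branching tree, the natural height of a metastable hierarchy is the diffusion time itself, as in \cite{MP22}. We leave open the question of which densities and kernels make that time order the merges in the same way as $m_f$.

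\begin{thebibliography}{EBW15}

\bibitem[BBG94]{BBG94}
P.~B\'erard, G.~Besson, and S.~Gallot.
Embedding Riemannian manifolds by their heat kernel.
\emph{Geom. Funct. Anal.}, 4, 1994.

\bibitem[CD10]{CD10}
K.~Chaudhuri and S.~Dasgupta.
Rates of convergence for the cluster tree.
In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem[CL06]{CL06}
R.~R. Coifman and S.~Lafon.
Diffusion maps.
\emph{Appl. Comput. Harmon. Anal.}, 21, 2006.

\bibitem[CM10]{CM10}
G.~Carlsson and F.~M\'emoli.
Characterization, stability and convergence of hierarchical clustering methods.
\emph{J. Mach. Learn. Res.}, 11:1425--1470, 2010.

\bibitem[EBW15]{EBW15}
J.~Eldridge, M.~Belkin, and Y.~Wang.
Beyond Hartigan consistency: merge distortion metric for hierarchical clustering.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[Har81]{Har81}
J.~A. Hartigan.
Consistency of single linkage for high-density clusters.
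\emph{J. Amer. Statist. Assoc.}, 76, 1981.

\bibitem[Has26]{Has26}
S.~Hashemian.
Topological equivalence of spectral and density cluster hierarchies.
arXiv:2610.31909, 2026.

\bibitem[Hof20]{Hof20}
D.~P. Hofmeyr.
Connecting spectral clustering to maximum margins and level sets.
\emph{J. Mach. Learn. Res.}, 21, 2020. arXiv:1812.06397.

\bibitem[LS88]{LS88}
G.~F. Lawler and A.~D. Sokal.
Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality.
\emph{Trans. Amer. Math. Soc.}, 309, 1988.

\bibitem[Mey89]{Mey89}
C.~D. Meyer.
Stochastic complementation, uncoupling Markov chains, and the theory of nearly reducible systems.
\emph{SIAM Rev.}, 31, 1989.

\bibitem[MM19]{MM19}
M.~Maggioni and J.~M. Murphy.
Learning by unsupervised nonlinear diffusion.
\emph{J. Mach. Learn. Res.}, 20, 2019. arXiv:1810.06702.

\bibitem[MP22]{MP22}
J.~M. Murphy and S.~L. Polk.
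A multiscale environment for learning by diffusion.
\emph{Appl. Comput. Harmon. Anal.}, 57, 2022. arXiv:2102.00500.

\bibitem[PP11]{PP11}
B.~Pelletier and P.~Pudlo.
Operator norm convergence of spectral clustering on level sets.
\emph{J. Mach. Learn. Res.}, 12, 2011. arXiv:1002.2313.

\end{thebibliography}

\end{document}
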